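\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\negl}{\mathsf{neg}(\kappa)}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\title{Private Stream Aggregation: Two Users Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The main theorem of Valovich and Ald\`a \cite{VA15} states that a key-homomorphic weak pseudo-random function lets an untrusted analyst compute sums under computational differential privacy, with one message per user and the same order of error as a trusted curator. We give a short, self-contained proof. It involves only two users: the one whose record changes, and one who happens to add noise. One reduction moves the change from the first user to the second, whose noise then absorbs it. We need no hybrid argument over the users, no composition theorem and no privacy analysis of the noisy sum.
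\end{abstract}

\section{Introduction}

A trusted curator can release a sum of sensitivity $S$ under $\epsilon$-differential privacy with error $O(S/\epsilon)$. \emph{Private Stream Aggregation} (PSA), due to Shi et al.\ \cite{Shi}, aims at the same error without the curator. Every user perturbs her value slightly and hides it under a mask, and the masks cancel when the analyst combines all messages. Valovich and Ald\`a \cite[Theorem~1]{VA15} obtain computational differential privacy (CDP) in this way from any key-homomorphic weak pseudo-random function (PRF), in the standard model.

Their proof has three parts. A sequence of games and a hybrid argument over the users show that encryptions of any two tuples with equal sums are indistinguishable. The noisy sum is shown to be differentially private. A composition theorem, proved with biased security games and conditional sampling, joins these two facts.

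\medskip\noindent\textbf{Objectives.} We look for a direct proof of the theorem that keeps its adversary, its error bound and its range of parameters, and that relies on no other result.

\medskip\noindent\textbf{Contributions.} We observe that privacy requires much less than indistinguishability of all tuples with equal sums. Suppose that the value of user $i$ changes by $\Delta$ and that a non-compromised user $j$ adds geometric noise. Let $z$ be the vector of noisy values and $e_i,e_j$ unit vectors. The privacy proof is the chain
\[
\mathrm{Enc}(z+\Delta e_i)\ \xrightarrow{\ \text{negligible term}\ }\ \mathrm{Enc}(z+\Delta e_j)\ \xrightarrow{\ \text{factor }e^\epsilon\ }\ \mathrm{Enc}(z).
\]
The first step shifts one mask (Lemma~\ref{transfer}) and the second shifts one noise variable (Lemma~\ref{privacy}). The parameter $\delta$ bounds the probability that there is no such $j$. The reduction loses a factor $O(n^2)$ for $n$ users, compared with $O(n^3)$ in \cite{VA15}.

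We also cover two situations that the statement in \cite{VA15} allows but its proof does not treat. The plaintexts may be embedded outside the range of the PRF (Remark~\ref{range}), and the plaintext space may be too small for the noise. We do not reprove the general composition theorem or the analysis of the Skellam mechanism in \cite{VA15}, since the main theorem needs neither.

\medskip\noindent\textbf{Related Work.} The construction is not new. The encryption scheme is that of \cite{VA15}, which generalises \cite{Shi}. Letting each user add geometric noise \cite{GRS} with a small probability is due to \cite{Shi}. Rounding the inputs is standard; see, e.g., \cite{BBGN}. CDP was introduced in \cite{MPRV} and applied to PSA in \cite{CSS}. The later paper \cite{VA17} restates the theorem with error $O(S\log(1/\delta)/\epsilon)$, which we also obtain, and keeps the biased games. Ernst and Koch \cite{EK} prove the security of a PSA scheme with labels from key-homomorphic PRFs.

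The shortest earlier route we know is to adapt the argument that Balle et al.\ \cite{BBGN} give for the shuffle model. They connect tuples with equal sums by $n-1$ changes of two coordinates. They make the total noise geometric by using the P\'olya shares of Goryczka and Xiong \cite{GX}. They then simulate the analyst's view from the noisy sum. This is simpler than the biased games, but it still has all three parts. Our proof keeps a single two-coordinate change and drops the hybrid argument, the law of the total noise and the simulation from the sum. Remark~5.1 of \cite{BBGN} raises the possibility, in their setting, that a weaker security guarantee suffices for privacy.

Placing the PRF challenge in the masks of two guessed users, as in Lemma~\ref{transfer}, is the device behind each hybrid step in \cite[Appendix~A]{VA15}. Moving the difference between adjacent databases onto other users also appears in the work of Sabater et al.\ \cite{SBR}, who spread it along a spanning tree of Gaussian masks. What we add is that one transfer, with its target chosen \emph{according to the noise}, proves the whole theorem.

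\section{Preliminaries}

\subsection{Problem statement}

In each time-step, every user $l\in[n]=\{1,\dots,n\}$ holds a value $d_l\in\D=\{w,\dots,w'\}$. The analyst wants the sum $f(D)=\sum_l d_l$, which has sensitivity $S=w'-w$. Two databases are \emph{adjacent} if they differ in one entry. As in \cite{VA15}, a one-time setup publishes a set $T$ of polynomially many time-steps and distributes keys. All parties follow the protocol, but the analyst may collude with all users outside a set $U$ of size at least $\gamma n$. The constant $\gamma\in(0,1]$ is public.

The security parameter is $\kappa$, and $\negl$ denotes a negligible function. The number $n$ and the bit lengths of all integers are polynomial in $\kappa$, while $\epsilon,\delta,\beta,\gamma$ do not depend on $\kappa$. Groups are finite, are written multiplicatively and have efficient operations. Adversaries run in probabilistic polynomial time. If they are allowed auxiliary input, then so are distinguishers for the PRF.

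\subsection{Definitions}

\begin{Def}[Embedding]
An injective map $\varphi:\{-N,\dots,N\}\to G$ into a group is an \emph{$N$-isomorphic embedding} if $\varphi(\sum_l x_l)=\prod_l\varphi(x_l)$ whenever all $x_l$ and their sum lie in the domain. In particular, $\varphi(x)=g^x$ for $g=\varphi(1)$.
\end{Def}

\begin{Def}[Key-homomorphic weak PRF]
Let $K,G'$ be groups and $M$ a set, where $K$ and $M$ can be sampled efficiently. An efficiently computable family $\{\F_s:M\to G'\}_{s\in K}$ is \emph{key-homomorphic} if $\F_{ss'}(t)=\F_s(t)\F_{s'}(t)$ for all $s,s',t$. It is a \emph{weak PRF} if, for a set $T$ formed by polynomially many uniform samples from $M$,
\begin{equation}\label{prf}
\bigl(T,(\F_s(t))_{t\in T}\bigr)\quad\text{is computationally indistinguishable from}\quad\bigl(T,(h_t)_{t\in T}\bigr).
\end{equation}
Here $s\in K$ and the $h_t\in G'$ are independent and uniform.
\end{Def}

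We define privacy by the interactive game of \cite[Section~4.2]{VA15}. It applies to mechanisms in which user $l$ encrypts a perturbed value under a key $s_l$ and the analyst holds a key $s_0$.

\begin{Def}[Computational Differential Privacy]\label{game}
For $b\in\{0,1\}$, an adversary $\T$ plays the following game.
\begin{description}
\item[Setup.] $\T$ receives the public parameters, $T$ and $s_0$. It chooses $U\subseteq[n]$ with $|U|\ge\gamma n$ and receives $s_l$ for all $l\in[n]\setminus U$.
\item[Queries.] Before and after the challenge, $\T$ may adaptively request the encryption of any integer by any user in $U$ at any time-step.
\item[Challenge.] $\T$ names adjacent $D_0,D_1\in\D^U$ and a time-step $t^*$, which no query may use. It receives the messages that the users in $U$ send at $t^*$ on data $D_b$.
\item[Guess.] $\T$ outputs a bit. Breaking a rule counts as output $0$.
\end{description}
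Let $P_b$ be the probability of output $1$. The mechanism preserves \emph{$(\epsilon,\delta)$-CDP} if $P_0\le e^\epsilon P_1+\delta+\negl$ for every $\T$.
\end{Def}

With its keys and queries, $\T$ can produce the messages of the compromised users and those of all other time-steps. The definition therefore protects the coalition's entire view. It includes the case of two fixed databases \cite[Definition~4]{VA15}, which $\T$ takes as auxiliary input.

\subsection{Mechanism overview}

We prove Theorem~1 of \cite{VA15} in the following explicit form.

\begin{Thm}\label{main}
Let $\epsilon>0$ and $\delta,\beta\in(0,1)$. Let $w<w'$ be integers and $m,n\in\mathbb{N}$ with $\max\{|w|,|w'|\}<m$. Suppose we are given groups $G'\subseteq G$, a key-homomorphic weak PRF into $G'$, and an $mn$-isomorphic embedding $\varphi$ into $G$ that can be computed and inverted efficiently. Then the sum query has an efficient mechanism that preserves $(\epsilon,\delta)$-CDP and uses exactly one message per user and time-step. Except with probability $\beta+\negl$, its error is at most
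\[
\alpha=\frac{4S}{\epsilon}\left(\frac1\gamma\ln\frac1\delta+\ln\frac2\beta\right)=O(S/\epsilon).
\]
If $G'$ is abelian and contains $\varphi(1)$, each party needs only one key of the given PRF for all time-steps.
\end{Thm}

Every user rounds her value if the plaintext space requires it, adds noise with a small probability, and encrypts the result. Section~\ref{psa} treats the encryption, Section~\ref{cdp} privacy and Section~\ref{acc} the error.

\section{Private Stream Aggregation}\label{psa}

\subsection{The scheme}

We may assume that $G'$ is abelian and contains $g=\varphi(1)$. If this fails, replace the given objects by one-time pads. That is, let $G=G'$ be the additive group $\Z_{2mn+1}$, let $\varphi$ be reduction modulo $2mn+1$, let $T$ be any set of the desired size, and put $K=(G')^T$ and $\F_s(t)=s(t)$. This family is key-homomorphic, and the two distributions in \eqref{prf} are equal. We use no other property of $\F$.

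\begin{description}
\item[Setup.] Publish $T$, chosen as above. Choose $s_0,\dots,s_n\in K$ uniformly subject to $s_0s_1\cdots s_n=1$.
\item[Encryption.] User $l$ encrypts $x\in\Z$ at time-step $t$ as $c_l=\F_{s_l}(t)\,g^x$.
\item[Decryption.] The analyst computes $\varphi^{-1}(\F_{s_0}(t)\,c_1\cdots c_n)$, or $0$ if the inversion fails.
\end{description}
Any $n$ of the $n+1$ keys are independent and uniform, and for all $t$ we have
\begin{equation}\label{cancel}
\F_{s_0}(t)\,\F_{s_1}(t)\cdots\F_{s_n}(t)=1.
\end{equation}
Hence decryption returns the sum of the plaintexts whenever that sum has absolute value at most $mn$.

\begin{Rem}\label{range}
The proof in \cite{VA15} makes the assumption on $G'$ tacitly, and the scheme can be insecure without it. For $G=G'\times\Z_{2mn+1}$ and $\varphi(x)=(1,x)$, every ciphertext displays its plaintext. In this example $G'$ may even be trivial, so the literal hypothesis need not provide any cryptographic hardness. The pads serve only to cover such cases. Their length grows linearly with $|T|$, which the statement in \cite{VA15} permits.
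\end{Rem}

\subsection{Moving a value between two users}

The \emph{transfer game} is the game of Definition~\ref{game} with a different challenge. Besides $t^*$, the adversary names $z\in\Z^U$, $\Delta\in\Z$ and $i,j\in U$. It receives the encryptions at $t^*$ of the entries of $z+\Delta e_i$ if $b=0$, and of $z+\Delta e_j$ if $b=1$. Let $Q_b$ be the probability that it outputs $1$.

\begin{Lem}\label{transfer}
For every adversary $\T$ in the transfer game, $|Q_0-Q_1|\le\negl$.
\end{Lem}

\begin{proof}
Runs with $i=j$ do not depend on $b$. We may thus assume that $\T$ outputs $0$ in these runs and that $n\ge2$.

For each $b$ we define a distinguisher $\mathcal{B}_b$ for \eqref{prf}, with input $(T,(h_t)_{t\in T})$. It guesses a uniform ordered pair $(i',j')$ of distinct users and draws the other $n-1$ keys, including $s_0$, uniformly. Parties $l\ne i',j'$ use their true masks $\F_{s_l}(t)$; let $C_t$ be the product of these masks. Users $i'$ and $j'$ use the masks
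\[
h_t\qquad\text{and}\qquad (C_th_t)^{-1},
\]
respectively. With these masks, $\mathcal{B}_b$ runs the transfer game for the bit $b$. It stops with output $0$ if $\{i',j'\}\not\subseteq U$ or $(i,j)\ne(i',j')$. Otherwise it outputs the bit of $\T$.

\smallskip\noindent\textbf{Case 1: $h_t=\F_s(t)$.} By \eqref{cancel}, the keys and masks are those of a real setup with $s_{i'}=s$. The law of this setup does not depend on the guess, so $\mathcal{B}_b$ outputs $1$ with probability $Q_b/(n(n-1))$.

\smallskip\noindent\textbf{Case 2: the $h_t$ are uniform.} The value $h=h_{t^*}$ is used only in the challenge, so we may draw it at that moment. The only messages that depend on $h$ or $b$ are
\[
(c_i,c_j)=\begin{cases}
\bigl(h\,g^{z_i+\Delta},\ (C_{t^*}h)^{-1}g^{z_j}\bigr)&\text{if }b=0,\\[2pt]
\bigl(h\,g^{z_i},\ (C_{t^*}h)^{-1}g^{z_j+\Delta}\bigr)&\text{if }b=1.
\end{cases}
\]
Substituting $hg^\Delta$ for $h$ preserves the uniform distribution on $G'$ and turns the second pair into the first. Hence $\mathcal{B}_0$ and $\mathcal{B}_1$ output $1$ with the same probability.

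\smallskip
Thus $|Q_0-Q_1|$ is at most $n(n-1)$ times the sum of the advantages of $\mathcal{B}_0$ and $\mathcal{B}_1$, which is negligible.
\end{proof}

\section{Achieving Computational Differential Privacy}\label{cdp}

\subsection{The mechanism}

The plaintext space leaves room $v=n(m-\max\{|w|,|w'|\})\ge n$ for the total noise. Put
\[
u=\Bigl\lceil\frac{\alpha}{2v}\Bigr\rceil,\qquad a=\frac{\epsilon u}{S},\qquad p=\min\Bigl\{1,\frac{\ln(1/\delta)}{\gamma n}\Bigr\}.
\]
In each time-step, user $l$ proceeds as follows.
\begin{enumerate}
\item She rounds her value to $x_l=w+\lfloor(d_l-w)/u\rfloor\in\D$.
\item She independently draws a bit $B_l$ with $\Pr[B_l=1]=p$ and an integer $Z_l$ with $\Pr[Z_l=k]$ proportional to $e^{-a|k|}$.
\item She sends the encryption of $x_l+B_lZ_l$.
\end{enumerate}
The analyst decrypts a value $y$ and outputs $nw+u(y-nw)$.

The discussion in \cite[Section~2.3]{VA15} takes $m$ large enough to hold the noise. For large $m$ we have $u=1$, so there is no rounding and the mechanism does not depend on $\beta$.

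The noise can be sampled efficiently, by a method from \cite{DKMMN}. The variable $Z_l$ is the difference of two independent copies of a variable $X\ge0$ with $\Pr[X=k]=(1-e^{-a})e^{-ak}$. Since $e^{-ak}$ factors over the binary digits of $k$, the digits of $X$ are independent, and digit $r\ge0$ equals $1$ with probability $1/(1+e^{a2^r})$. Keeping only the digits with $a2^r<\kappa$ changes $X$ with probability at most $e^{-\kappa}$. Tossing all coins with $\kappa$ bits of precision adds a further negligible error. These errors are absorbed in the terms $\negl$, so we analyse the exact distributions.

\subsection{Proof of Computational Differential Privacy}

\begin{Lem}\label{privacy}
The mechanism preserves $(\epsilon,\delta)$-CDP.
\end{Lem}

\begin{proof}
Let $\T$ be an adversary as in Definition~\ref{game}, and let $i$ be the user on whom its databases differ. Rounded values lie in $[w,w+S/u]$. So if $D_1$ is rounded to $x$, then $D_0$ is rounded to $x+\Delta e_i$ with $a|\Delta|\le\epsilon$. Put $z=(x_l+B_lZ_l)_{l\in U}$. Let $j$ be the first user in $U$ with $B_j=1$, and let $j=i$ if there is none.

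The challenge encrypts $z+\Delta e_i$ if $b=0$ and $z$ if $b=1$. Let $P_*$ be the probability that $\T$ outputs $1$ when the challenge encrypts $z+\Delta e_j$ instead. An adversary in the transfer game can run $\T$, draw the noise itself and submit $(t^*,z,\Delta,i,j)$. Lemma~\ref{transfer} therefore gives
\[
P_0\le P_*+\negl.
\]

To compare $P_*$ with $P_1$, fix the setup, the coins of $\T$ and all bits $B_l$. This determines $U,t^*,x,\Delta,i$ and $j$. Fix also all $Z_l$ with $l\ne j$, so that only $Z_j$ remains random. Suppose that $B_j=1$. Let $A\subseteq\Z$ be the set of values of $Z_j$ for which $\T$ outputs $1$ when $z$ is encrypted. When $z+\Delta e_j$ is encrypted, $\T$ outputs $1$ exactly if $Z_j+\Delta\in A$. Since $e^{-a|k-\Delta|}\le e^\epsilon e^{-a|k|}$ for all $k$,
\[
\Pr[Z_j+\Delta\in A]\le e^\epsilon\Pr[Z_j\in A].
\]
The set $U$ is independent of the bits $B_l$, so the remaining case $B_j=0$ has probability at most $(1-p)^{\gamma n}\le\delta$. Averaging gives $P_*\le e^\epsilon P_1+\delta$.
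\end{proof}

\section{Accuracy of the Mechanism}\label{acc}

\begin{Lem}\label{error}
For every database, the error exceeds $\alpha$ with probability at most $\beta$.
\end{Lem}

\begin{proof}
Let $R=\sum_{l=1}^nB_lZ_l$ and $q=e^{-a/2}$. Summing two geometric series gives
\[
\E\,e^{aZ_l/2}=\E\,e^{aX/2}\cdot\E\,e^{-aX/2}=\frac{1-q^2}{1-q}\cdot\frac{1-q^2}{1-q^3}=\frac{(1+q)^2}{1+q+q^2}\le2.
\]
Hence $\E\,e^{aR/2}\le(1+p)^n\le e^{\ln(1/\delta)/\gamma}$. By symmetry and Markov's inequality,
\[
\Pr\bigl[u|R|>\alpha/2\bigr]\le2\exp\Bigl(\frac1\gamma\ln\frac1\delta-\frac{\epsilon\alpha}{4S}\Bigr)=\beta.
\]
Suppose that $u|R|\le\alpha/2$. Then $|R|\le v$, so $y=\sum_lx_l+R$ satisfies $|y|\le mn$ and is decrypted correctly. The output is $\sum_l\bigl(w+u\lfloor(d_l-w)/u\rfloor\bigr)+uR$. It differs from $f(D)$ by at most $n(u-1)+u|R|\le\alpha$, since $n(u-1)\le v(u-1)<\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
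The mechanism of Section~\ref{cdp} runs in polynomial time. Each party holds one element of $K$, and each user sends one element of $G'$ per time-step. Lemma~\ref{privacy} gives privacy and Lemma~\ref{error} gives the error bound.
\end{proof}

\section{Conclusions}

The privacy claim in the theorem of Valovich and Ald\`a follows from two shifts. Shifting a uniform mask leaves its distribution unchanged, and shifting a geometric variable changes probabilities by a factor of at most $e^\epsilon$. The reduction draws the noise itself, so it knows which user can absorb the difference between the databases. For this reason it never has to show that the analyst learns only the sum.

\end{document}
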